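# A Change-of-Clock Proof of Stability and Robustness for Mamba

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective state space models such as Mamba choose their step sizes from the input, so an input perturbation changes both the forcing and the clock of the recurrence. Cao, Liu, Chen and Qin (2026) state that these models are bounded-input bounded-output (BIBO) stable, with output sensitivity growing at most linearly in sequence length. We derive their theorem from one telescoping identity, which expands the state along an arbitrary clock. A run's own clock gives stability, and the perturbed run's clock gives robustness. The proof keeps the stated constants for every Hurwitz matrix, every norm and all nonnegative step sizes. It also avoids an invalid step in the original argument.

## 1. Introduction

Recurrent sequence models are often run over very long inputs, which makes it important to know how quickly small errors accumulate. In Mamba (Gu & Dao, 2024), each token determines a forcing vector and the time for which that vector drives a fixed stable linear system. Theorem 3.3 of Cao et al. (2026) bounds the output error by a constant forcing term plus a time-warp term proportional to the number of steps.

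Their proof embeds two runs in continuous time and compares them at equal times. However, the runs switch tokens at different moments, so their forcing signals can be far apart even when their inputs are close. A step-by-step error estimate avoids this problem, but loses a factor whenever the linear system has transient growth. Can the stated bound be reached directly?

This paper does so by expanding both runs along the same clock, which pairs each token with its own perturbation. The cost of using the wrong clock for one step is a displacement along a single smooth curve, and stability already bounds the speed of that curve. We obtain:

- **A Short Proof**: Lemma 3.1 and Appendix A contain the entire argument, which uses only elementary calculus.
- **The Exact Constants**: The theorem holds as stated, with no diagonality, contractivity or lower bound on the step size.
- **A Sharp Slope**: The time-warp constant cannot be reduced by any universal factor.

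## 2. Related Work

### 2.1. Stability of Selective State Space Models

Mamba adds input-dependent parameters to the structured models of Gu et al. (2022). Its stability has been studied through Lyapunov exponents (Halloran et al., 2025) and dissipativity (Zubić & Scaramuzza, 2026). Horbatko (2026, Lemma 4.4) bounds the state of a diagonal channel.

The theorem proved here and its division into forcing and time-warp terms are due to Cao et al. (2026). We also reuse their elementary estimates for the convolution integral, the speed of a trajectory and the readout. Each is derived again where it is needed.

### 2.2. Sensitivity of Switched Systems

Dependence on switching times is a standard topic in optimal control (Egerstedt et al., 2006). Continuing a trajectory past its switching time, as we do below, appears in the sensitivity analysis of Saccon et al. (2014). Our telescoping sum is a form of the classical "Lady Windermere's fan" argument, which writes a global error as a sum of transported local errors (Hairer et al., 1993). Our contribution is to recognize each transported timing error as an increment of a curve that obeys the BIBO bound.

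### 2.3. Robustness Bounds

Tang et al. (2026) bound the effect of perturbations for diagonal models whose step sizes stay away from zero. The closest later work is that of Humphries & Midgley (2026). They analyze a scalar cell through an error recursion, using the fact that each update is a convex combination. This gives a length-independent bound for relative changes of step size and, in their Section 3.3, a scalar form of the linear bound. Convexity of the update is not available for a general Hurwitz matrix, and we do not use it.

## 3. Main Results

### 3.1. Problem Setup

Fix $A\in\mathbb R^{n\times n}$. An input $u_k$ determines a step size $\Delta_k=\Delta(u_k)\ge0$ and a forcing $w_k=B(u_k)u_k$. The zero-order-hold scan is

$$h_{k+1}=e^{\Delta_kA}h_k+\int_0^{\Delta_k}e^{\sigma A}w_k\,d\sigma,\qquad y_k=C(u_k)h_k+D(u_k)u_k. \tag{1}$$

Write $\tau_t=\sum_{k<t}\Delta_k$. Vector norms are arbitrary, and matrices carry the induced norms.

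Let $z_k$ solve $\dot z_k=Az_k+w_k$ with $z_k(0)=h_k$. This is the path the state would follow if step $k$ never ended. It passes through $h_k$ at time $0$ and through $h_{k+1}$ at time $\Delta_k$. Solving the equation from each of these points gives, for $s\ge0$,

$$z_k(s)=e^{sA}h_k+\int_0^se^{\sigma A}w_k\,d\sigma, \tag{2}$$

$$z_k(\Delta_k+s)=e^{sA}h_{k+1}+\int_0^se^{\sigma A}w_k\,d\sigma. \tag{3}$$

Call any sequence $r_0\ge r_1\ge\dots\ge r_t=0$ a *clock*. The number $r_k$ represents the time remaining at step $k$.

**Lemma 3.1** (Change-of-Clock Identity). *For arbitrary steps $\Delta_k\ge0$, arbitrary forcings $w_k$ and any clock,*

$$h_t=e^{r_0A}h_0+\sum_{k<t}\int_{r_{k+1}}^{r_k}e^{\sigma A}w_k\,d\sigma+\sum_{k<t}\big[z_k(\Delta_k+r_{k+1})-z_k(r_k)\big]. \tag{4}$$

*Proof.* By (2) and (3), the $k$-th bracket equals
$$e^{r_{k+1}A}h_{k+1}-e^{r_kA}h_k-\int_{r_{k+1}}^{r_k}e^{\sigma A}w_k\,d\sigma.$$
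Sum over $k$. $\square$

### 3.2. Assumptions

The hypotheses and constants are those of Cao et al. (2026).

**Assumption 3.2** (Stable Core and Lipschitz Maps). On $\mathcal U=\{u:\|u\|\le\bar u\}$:

- (A1) **Decay:** $\|e^{sA}\|\le Me^{-\alpha s}$ for all $s\ge0$, where $\alpha>0$.
- (A2) **Injection:** $B$ is bounded by $\bar B$ and is $L_B$-Lipschitz.
- (A3) **Readout:** $C,D$ are bounded by $\bar C,\bar D$ and have Lipschitz constants $L_C,L_D$.
- (A4) **Step size:** $\Delta$ is $L_\Delta$-Lipschitz.

Set

$$\bar w=\bar B\bar u,\qquad L_w=\bar B+L_B\bar u,\qquad \bar h=M\|h_0\|+\frac M\alpha\bar w,$$

$$K_{\rm force}=\bar C\frac M\alpha L_w+L_C\bar h+\bar D+L_D\bar u,\qquad K_{\rm warp}=\bar C\big(\|A\|\bar h+\bar w\big)L_\Delta.$$

### 3.3. Main Theorem

**Theorem 3.3** (Stability and Robustness; Cao et al., 2026). *Let Assumption 3.2 hold. Run (1) from the same state $h_0$ on two sequences $u_{0:T-1}$ and $\tilde u_{0:T-1}$ in $\mathcal U$, marking the second run with tildes. Put $\delta=\max_{k<T}\|u_k-\tilde u_k\|$. Then, for every $t\le T$:*

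*(i) BIBO stability.*
$$\|h_t\|\le Me^{-\alpha\tau_t}\|h_0\|+\frac M\alpha\bar w\le\bar h. \tag{5}$$

*(ii) Output robustness.*
$$\|y_t-\tilde y_t\|\le(K_{\rm force}+tK_{\rm warp})\delta\le(K_{\rm force}+TK_{\rm warp})\delta. \tag{6}$$

The output at $t=T$ requires one more input. As is implicit in the original statement, we take $u_T,\tilde u_T\in\mathcal U$ within distance $\delta$ of each other.

*Proof Sketch.* On a run's own clock the brackets in (4) vanish, which gives (i). The same bound holds along each $z_k$, so $z_k$ has speed at most $\|A\|\bar h+\bar w$. On the second run's clock, each bracket is an increment of $z_k$ over a time $|\Delta_k-\tilde\Delta_k|$, which gives (ii). Appendix A has the full proof. $\square$

*Remark 3.4* (What Is Simplified). The original argument constructs global continuous-time trajectories with discontinuous forcing, solves an equation for their difference, and passes through an intermediate state. Identity (4) replaces all three steps, including the comparison that fails (Section 5.1).

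The identity also removes the need to estimate how local errors propagate. A recursion that bounds each timing error and then multiplies by $\|e^{rA}\|\le M$ yields only $MK_{\rm warp}$. In (4), propagation merely shifts the argument of $z_k$, which costs nothing.

## 4. Length-Independent Guarantees

The same argument caps the growth when step sizes are bounded below.

**Corollary 4.1** (Step-Size Floor). *If also $\Delta\ge\Delta_{\min}>0$ on $\mathcal U$, then the factor $t$ in (6) may be replaced by*
$$\min\Big\{t,\ \frac{M}{1-e^{-\alpha\Delta_{\min}}}\Big\}.$$

The proof is in Appendix B. Humphries & Midgley (2026) give a scalar bound of this kind and attribute such a cap to Remark 3.4 of Cao et al. The proceedings text used here does not contain that cap, so another version may exist. All our comments on the original proof refer to the proceedings text.

## 5. Examples

Neither example is needed for the proof. Both are scalar, with $A=-1$, $B=C=1$, $D=0$, $\bar u=1$ and $h_0=0$. Thus $M=\alpha=\bar w=L_w=\bar h=1$.

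### 5.1. Failure of the Equal-Time Comparison

Appendix B of Cao et al. defines $w(\sigma)=w_k$ on $[\tau_k,\tau_{k+1})$ and lets $h(\sigma)$ solve $\dot h=Ah+w$, and likewise for the second run. It asserts that $\sup_\sigma\|w(\sigma)-\tilde w(\sigma)\|\le L_w\delta$, and deduces that $\|h(\tau_t)-\tilde h(\tau_t)\|\le(M/\alpha)L_w\delta$.

Take $\Delta(u)=2-u$, with inputs $u=(1-\delta,-1)$ and $\tilde u=(1,-1)$ for $0<\delta<1$. Then $\tau_1=1+\delta$ and $\tilde\tau_1=1$. On $[1,1+\delta)$ the two forcings differ by $2-\delta>\delta$. Moreover,

$$h(\tau_1)-\tilde h(\tau_1)=2(1-e^{-\delta})-\delta+\delta e^{-1-\delta}=(1+e^{-1})\delta+O(\delta^2).$$

Both assertions therefore fail for small $\delta$, although the theorem itself is true.

### 5.2. Sharpness of the Time-Warp Slope

Take $\Delta(u)=L(1-u)$ with $L>0$, so that $K_{\rm warp}=2L$. Let $u_0=\tilde u_0=-1$, and let $u_k=1$ and $\tilde u_k=1-\delta$ for $k\ge1$. Both runs reach $h_1=e^{-2L}-1$. The first then stays fixed, while the second relaxes toward $1-\delta$. For $t\ge1$,

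$$\frac{\tilde y_t-y_t}{\delta}=\frac{1-e^{-(t-1)L\delta}}{\delta}\,\big(2-\delta-e^{-2L}\big)\ \xrightarrow[\delta\to0]{}\ (t-1)\Big(1-\tfrac12e^{-2L}\Big)K_{\rm warp}.$$

Given $c<1$, choose $L$ large, then $t$ large, then $\delta$ small. This violates (6) with $cK_{\rm warp}$ in place of $K_{\rm warp}$.

## 6. Conclusion

Both parts of the theorem of Cao et al. follow from one identity evaluated on two clocks. The resulting proof is shorter than the original, avoids its gap and preserves its constants. It relies on the exact zero-order hold through (3), so other discretizations would need a separate argument.

## Impact Statement

This work concerns the proof of an existing guarantee for a single scan. It does not certify a complete network.

## A. Proof of Theorem 3.3

**Stability.** Take $r_k=\tau_t-\tau_k$ in (4). Since $r_k=\Delta_k+r_{k+1}$, every bracket vanishes. The intervals $[r_{k+1},r_k]$ tile $[0,\tau_t]$ and $\|w_k\|\le\bar w$, so

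$$\|h_t\|\le Me^{-\alpha\tau_t}\|h_0\|+\bar w\int_0^{\tau_t}Me^{-\alpha\sigma}\,d\sigma.$$

The integral is at most $M/\alpha$, which proves (5).

This calculation holds for any nonnegative steps. Replacing $\Delta_k$ by $s\ge0$, with the forcings and earlier steps unchanged, turns $h_{k+1}$ into $z_k(s)$. Hence $\|z_k(s)\|\le\bar h$, and

$$\|\dot z_k(s)\|=\|Az_k(s)+w_k\|\le V:=\|A\|\bar h+\bar w\qquad(s\ge0). \tag{7}$$

**Robustness.** Apply (4) to both runs with $r_k=\tilde\tau_t-\tilde\tau_k$. Now $r_k=\tilde\Delta_k+r_{k+1}$, so the brackets of the second run vanish. Subtracting gives

$$h_t-\tilde h_t=\sum_{k<t}\int_{r_{k+1}}^{r_k}e^{\sigma A}(w_k-\tilde w_k)\,d\sigma+\sum_{k<t}\big[z_k(\Delta_k+r_{k+1})-z_k(\tilde\Delta_k+r_{k+1})\big]. \tag{8}$$

For any matrices $N,\tilde N$ and vectors $x,\tilde x$,

$$Nx-\tilde N\tilde x=\tilde N(x-\tilde x)+(N-\tilde N)x. \tag{9}$$

Applied to $B(u_k)u_k$, this gives $\|w_k-\tilde w_k\|\le L_w\delta$. As above, the first sum in (8) then has norm at most $(M/\alpha)L_w\delta$. By (7), each bracket has norm at most $V|\Delta_k-\tilde\Delta_k|\le VL_\Delta\delta$. Finally, applying (9) to $C(u_t)h_t$ and $D(u_t)u_t$ yields

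$$\|y_t-\tilde y_t\|\le\bar C\Big(\frac M\alpha L_w+tVL_\Delta\Big)\delta+\big(L_C\bar h+\bar D+L_D\bar u\big)\delta=(K_{\rm force}+tK_{\rm warp})\delta.\qquad\square$$

## B. Proof of Corollary 4.1

Since $\ddot z_k=A\dot z_k$, we have $\dot z_k(s+r)=e^{rA}\dot z_k(s)$. By (7), the $k$-th bracket in (8) therefore also has norm at most $Me^{-\alpha r_{k+1}}VL_\Delta\delta$. The floor gives $r_{k+1}\ge(t-1-k)\Delta_{\min}$, so these bounds sum to at most $MVL_\Delta\delta/(1-e^{-\alpha\Delta_{\min}})$. The rest of Appendix A is unchanged. $\square$
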